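\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Va}{\mathcal{V}}
\newcommand{\Wa}{\mathcal{W}}
\newcommand{\Xa}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Floquet Normal Form for Riccati Exponential Semigroups\\ under Detectability, with Sharp Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
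\maketitle

\begin{abstract}
This article concerns the transition matrices of time-invariant matrix differential Riccati equations with positive semi-definite data. For controllable and observable models, Bishop and Del Moral wrote these matrices as a matrix exponential times a factor that is bounded in time and at most linear in the initial condition $Q$. We assume only detectability. We show that their factor is bounded for every $Q$ if and only if the uncontrollable part of the drift is Lyapunov stable. Whether or not this condition holds, we obtain a Floquet normal form with one additional, rational factor. Every trajectory then has an exact order $t^ke^{\lambda t}$, and we compute all the exponents $\lambda$ and all the powers $k$ attached to $\lambda=0$. For models that are also stabilisable, and whose observation matrix is not zero, the linear bound is replaced by the optimal one. It has order $\Vert Q\Vert^{(\nu-1)/(2\nu-1)}$ when the model is observable with index $\nu$, and $\Vert Q\Vert^{1/2}$ otherwise. Two-sided contraction estimates for the Riccati flow follow.
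\end{abstract}

\section{Introduction}

The purpose of this article is to find how far the Floquet-type representation of Riccati semigroups in \cite{BD} extends, what replaces it where it fails, and how large its bounded factor really is. Controllability and observability are replaced throughout by detectability, and the initial condition may be singular.

\subsection{Notation}

We write $\Sa_r^0$ for the cone of real positive semi-definite $(r\times r)$-matrices, $M'$ for the transpose of $M$, $|\cdot|$ for the Euclidean norm and $\Vert\cdot\Vert$ for the spectral norm. The real invariant subspace of $M$ associated with its eigenvalues of real part $\lambda$ is $\Xa_\lambda(M)$. The subspaces $\Xa_{\leq\lambda}(M)$ and $\Xa_{<\lambda}(M)$ are the corresponding sums.

The letters $c$ and $\epsilon$ denote positive constants that may vary between occurrences, and $f\asymp g$ means $c^{-1}g\leq f\leq cg$. Unless stated otherwise, such estimates hold for $t\geq1$, with constants depending on the model and on any matrix or vector that has been fixed.

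\subsection{Matrix Differential Riccati Equations}

Fix a real $(r\times r)$-matrix $A$ and $R,S\in\Sa_r^0$. For $Q\in\Sa_r^0$, let $P_t=\phi_t(Q)\in\Sa_r^0$ and $E_t(Q)$ solve
\begin{align*}
\partial_tP_t&=\Lambda(P_t):=AP_t+P_tA'+R-P_tSP_t, & P_0&=Q,\\
\partial_tE_t(Q)&=(A-P_tS)\,E_t(Q), & E_0(Q)&=I.
\end{align*}
The exponential semigroup is $E_{s,t}(Q):=E_t(Q)E_s(Q)^{-1}=E_{t-s}(\phi_s(Q))$. It propagates the error of the Kalman-Bucy filter. It also governs the Riccati flow, since
$\Lambda(Q_2)-\Lambda(Q_1)=(A-Q_2S)(Q_2-Q_1)+(Q_2-Q_1)(A-Q_1S)'$ integrates to
\begin{equation}\label{polar}
\phi_t(Q_2)-\phi_t(Q_1)=E_t(Q_2)\,(Q_2-Q_1)\,E_t(Q_1)'.
\end{equation}

We call the model \emph{detectable} or \emph{observable} when $(A,S^{1/2})$ is, and \emph{stabilisable} or \emph{controllable} when $(A,R^{1/2})$ is. A detectable model has a unique $P_\infty\in\Sa_r^0$ such that $\Lambda(P_\infty)=0$ and the spectrum of
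$$
B:=A-P_\infty S
$$
lies in the closed left half-plane. This is the \emph{strong solution}; see \cite{LR,Poubelle}. We set
$$
\bS_t:=\int_0^te^{sB'}Se^{sB}\,ds\qquad\mbox{and}\qquad \CC_t(Q):=I+(Q-P_\infty)\,\bS_t .
$$
For controllable and observable models, the main theorem of \cite{BD} states that
\begin{equation}\label{BDformula}
E_t(Q)=e^{tB}\,\CC_t(Q)^{-1}
\end{equation}
together with the estimates
\begin{equation}\label{BDbounds}
\sup_{t\geq0}\Vert\CC_t(Q)^{-1}\Vert\leq c\,(1+\Vert Q\Vert)
\qquad\mbox{and}\qquad
\sup_{Q\in\Sa_r^0}\,\sup_{t\geq\delta}\Vert\CC_t(Q)^{-1}\Vert\leq \frac{c}{\lambda_{min}(\bS_\delta)}\quad(\delta>0).
\end{equation}
The case of detectable and stabilisable models is posed there as an open problem.

\subsection{Some History and Convergence Literature}

The convergence of $\phi_t(Q)$ without stabilisability was characterised by Callier and Willems \cite{CW81}. Callier, Winkin and Willems \cite{CWW94} worked, in the dual control setting, with detectable models whose Hamiltonian matrix has no imaginary eigenvalue. They derived exponential convergence from an explicit formula closely related to (\ref{BDformula}). The qualitative part of the open problem above is therefore essentially contained in their work. Callier and Winkin \cite{CW95} allowed imaginary eigenvalues, characterised convergence to the strong solution, and observed that it need not be exponential.

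On the filtering side, stability without signal noise is studied in \cite{Reddy}, and the role of the range of a singular initial covariance in \cite{Bocquet,Costa}. Rawlings, Quah and M\"uller \cite{RQM} recently gave necessary and sufficient conditions for asymptotic stability of the discrete time filter for a time-invariant system with a semi-definite initial covariance. The mere alternative between decay and non-decay of $E_t(Q)$ is thus not a contribution of this article. Our concern is the exact order of the trajectories, and of the factor $\CC_t(Q)^{-1}$.

\subsection{Solution Techniques and Forms}

We use several classical devices. Formulae relating two Riccati solutions through a Gramian go back at least to Lainiotis \cite{Lainiotis}; see also \cite{CWW94,Prach}, and \cite{DH} for the discrete time version of (\ref{BDformula}). The Riccati flow is the action of a Hamiltonian matrix on Lagrangian subspaces. Shayman \cite{Shayman} used this to describe its phase portrait, and Kuo, Lin and Shieh \cite{Kuo} studied its asymptotics through the Hamiltonian Jordan form. Our construction of the normal form follows this line, combined with the normalisation of a polynomial matrix by a minor of largest degree \cite{Kailath}. To identify the exponents we use the least-squares interpretation of the filter, which is also the viewpoint of \cite{RQM}. The short-time order of Gramians is due to Seidman \cite{Seidman}. We prove what we need from these sources.

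\subsection{Floquet Theory}

Floquet's theorem \cite{Floquet} writes the fundamental matrix of a periodic system as $\LL_t\,e^{tD}$, with $\LL_t$ periodic and invertible. The bounded factor stands on the left, so the exponential describes each individual trajectory. In (\ref{BDformula}) it stands on the right, and only the norm of $E_t(Q)$ is directly controlled.

For detectable models a constant matrix cannot suffice. If $r=1$, $A=R=0$ and $S=Q=1$, then $E_t(Q)=1/(1+t)$. Our first result says that a rational factor is the only correction ever needed.

\begin{theo}[Floquet Normal Form]\label{th-form}
Let the model be detectable and let $Q\in\Sa_r^0$. There are a symmetric matrix $D$ and a matrix polynomial $t\mapsto\Gamma_t$, both depending on $Q$, such that $\Gamma_0=I$, $\Gamma_t$ is invertible and commutes with $D$ for all $t\geq0$, and
\begin{equation}\label{normal-form}
E_t(Q)=\LL_t\;\Gamma_t^{-1}\,e^{tD}\qquad\mbox{with}\qquad \sup_{t\geq0}\left(\Vert\LL_t\Vert+\Vert\LL_t^{-1}\Vert\right)<\infty .
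\end{equation}
Moreover, $\LL_t^{-1}$ is quasi-periodic up to an error $O(1/t)$.
\end{theo}

Section~\ref{sec-main} computes the spectrum of $D$ and the rates on its kernel (Theorem~\ref{th-spectrum}). It also gives a necessary and sufficient condition for $\CC_t(Q)^{-1}$ to be bounded for every $Q$ (Theorem~\ref{th-criterion}), and the optimal form of both estimates in (\ref{BDbounds}) (Theorem~\ref{th-sharp}). The last result improves \cite{BD} even for controllable and observable models. We have not found these statements in the works cited above. Contraction estimates are drawn in Section~\ref{sec-appl}, and the theorems are proved in Section~\ref{sec-proofs}.

\section{Floquet Exponents and Exponential Semigroup Formulae}\label{sec-main}

Let $\Ra$ be the controllable subspace of $(A,R^{1/2})$. The \emph{uncontrollable part} of $A$ is the map $\overline A$ that it induces on $\RR^r/\Ra$. For integers $d\geq-1$ consider the increasing $A$-invariant subspaces
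$$
\Fa_d:=\left\{x\in\RR^r~:~\dist(e^{tA}x,\Ra)=O(t^d)\ \mbox{ as }t\to\infty\right\}\qquad\mbox{and}\qquad\Fa_\infty:=\bigcup_d\Fa_d .
$$
Thus $\Fa_{-1}=\Ra+\Xa_{<0}(A)$ and $\Fa_\infty=\Ra+\Xa_{\leq0}(A)$. The model is stabilisable exactly when $\Fa_{-1}=\RR^r$. Given $Q$, put $\Va:=\ran Q$ and define, for $d\geq0$ and $\lambda>0$,
\begin{align*}
a_d&:=\dim(\Va+\Fa_d)-\dim(\Va+\Fa_{d-1}),\qquad b_d:=\dim(\Va\cap\Fa_d)-\dim(\Va\cap\Fa_{d-1}),\\
n_\lambda&:=\dim(\Va+\Ra+\Xa_{\leq\lambda}(A))-\dim(\Va+\Ra+\Xa_{<\lambda}(A)).
\end{align*}
The sum $a_d+b_d=\dim\Fa_d-\dim\Fa_{d-1}$ does not depend on $Q$. It counts the complex Jordan blocks of $\overline A$ of size larger than $d$ on the imaginary axis.

The entries of $\Gamma_t^{-1}$ are rational in $t$. So by (\ref{normal-form}), each $x\neq0$ has a \emph{type} $(\lambda,k)\in\RR\times\mathbb Z$, defined by
$$
|E_t(Q)x|\asymp t^k\,e^{\lambda t}.
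$$
Order the types lexicographically. The vectors of type at most $(\lambda,k)$ form a subspace, once $0$ is included, and so do those of strictly smaller type. The difference of the two dimensions is the \emph{multiplicity} of $(\lambda,k)$. For fixed $\lambda$, these multiplicities add up to $\dim\ker(D-\lambda I)$.

\begin{theo}\label{th-spectrum}
Let the model be detectable, and fix $Q\in\Sa_r^0$ and $x\neq0$.
\begin{enumerate}
\item If $x\notin\Va+\Fa_\infty$, then $|E_t(Q)x|\asymp\dist\left(e^{tA}x,\,e^{tA}(\Va+\Fa_\infty)\right)$. The exponent of $x$ is the least $\lambda>0$ such that $x\in\Va+\Ra+\Xa_{\leq\lambda}(A)$.
\item If $x\in(\Va+\Fa_d)\setminus(\Va+\Fa_{d-1})$ with $d\geq0$, then $|E_t(Q)x|\asymp t^d$.
\item If $x\in\Va+\Fa_{-1}$, then $|E_t(Q)x|=O(1/t)$.
\item For $\lambda>0$, the multiplicities of $\lambda$ and $-\lambda$ as eigenvalues of $D$ are $n_\lambda$ and $\dim\Xa_{-\lambda}(B)-n_\lambda$.
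\item For $d\geq0$, the types $(0,d)$ and $(0,-d-1)$ have multiplicities $a_d$ and $b_d$. In addition,
$\dim\ker D=\dim\Xa_0(B)=\dim\Fa_\infty-\dim\Fa_{-1}$.
\end{enumerate}
\end{theo}

The last assertion is a reflection rule. An uncontrollable mode growing like $t^d$ either keeps that rate or is turned into one decaying like $t^{-d-1}$, and the position of $\ran Q$ decides which. The powers attached to negative exponents can be read from $\Gamma_t$, which is constructed explicitly in Section~\ref{sec-form}, but we give no closed formula for them.

We now return to the representation (\ref{BDformula}).

\begin{theo}\label{th-criterion}
Let the model be detectable. Then $\CC_t(Q)$ is invertible and (\ref{BDformula}) holds for all $t\geq0$ and $Q\in\Sa_r^0$. Moreover,
$$
\sup_{t\geq0}\Vert\CC_t(Q)^{-1}\Vert<\infty\quad\mbox{for every }Q\in\Sa_r^0
\qquad\Longleftrightarrow\qquad
\sup_{t\geq0}\Vert e^{t\overline A}\Vert<\infty .
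$$
\end{theo}

The condition on the right says that $\Fa_0=\RR^r$. It is strictly weaker than stabilisability, since it allows constant biases and undamped oscillators that receive no noise.

For the quantitative estimates, consider the Gramians
$$
G_t(Q):=\int_0^tE_s(Q)'\,S\,E_s(Q)\,ds\qquad\mbox{and}\qquad G_t:=G_t(0),
$$
so that $\bS_t=G_t(P_\infty)$. Let $g_-(t)\leq g_+(t)$ be the extreme eigenvalues of $G_t$. The \emph{observability index} $\nu$ is the least integer with $\bigcap_{0\leq j<\nu}\ker(SA^j)=\{0\}$. For an unobservable model we put $\nu=\infty$ and read $\tau^{2\nu-1}$ as $0$. Set
$$
\theta:=\frac{\nu-1}{2\nu-1}\quad\mbox{if }\nu<\infty,\qquad\qquad\theta:=\frac12\quad\mbox{if }\nu=\infty .
$$

\begin{theo}\label{th-sharp}
Let $S\neq0$.
\begin{enumerate}
\item With no other condition on the model, $E_t(Q)=E_t(0)\,(I+QG_t)^{-1}$, and for all $t,q>0$
\begin{equation}\label{exact}
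\max_{0\leq Q\leq qI}\Vert(I+QG_t)^{-1}\Vert^2=1+\frac{q\,(g_+(t)-g_-(t))^2}{4\,\left(g_+(t)+g_-(t)+q\,g_+(t)g_-(t)\right)} .
\end{equation}
\item If the model is detectable and stabilisable, then $G_t$ increases to a finite limit $G_\infty$, and
\begin{equation}\label{explicit}
\sup_{t\geq0}\Vert\CC_t(Q)^{-1}\Vert\leq\left(1+\Vert P_\infty\Vert\,\Vert G_\infty\Vert\right)\sqrt{1+\Vert Q\Vert\,\Vert G_\infty\Vert/4}.
\end{equation}
With $\tau:=\min(t,1)$ and constants depending only on $(A,R,S)$, we have for all $t,q>0$
\begin{equation}\label{two-sided}
\max_{0\leq Q\leq qI}\Vert\CC_t(Q)^{-1}\Vert\asymp\left(\frac{1+q\tau}{1+q\tau^{2\nu-1}}\right)^{1/2}
\qquad\mbox{and}\qquad
\sup_{s\geq0}\,\max_{0\leq Q\leq qI}\Vert\CC_s(Q)^{-1}\Vert\asymp(1+q)^{\theta}.
\end{equation}
\end{enumerate}
\end{theo}

The linear growth in (\ref{BDbounds}) is therefore never attained: the true exponent is at most $1/2$, and it vanishes when $S>0$. Letting $q\to\infty$ in (\ref{two-sided}) shows that, within this class of models, a bound uniform in $Q$ for $t\geq\delta$ exists if and only if the model is observable. For $\delta\leq1$ its exact order is $\delta^{-(\nu-1)}$, while the second bound in (\ref{BDbounds}) has order $\delta^{-(2\nu-1)}$.

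\subsection{Two Explicit Example Cases}

Consider first the constant velocity model with observed position,
$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad R=0,\qquad S=\diag(1,0).
$$
Here $P_\infty=0$, $B=A$, $\Fa_{-1}=\{0\}$, $\Fa_0=\RR\times\{0\}$ and $\Fa_1=\RR^2$. By Theorem~\ref{th-spectrum}, $D=0$ and the two rates are as follows.
$$
\begin{array}{c|cccc}
\ran Q&\{0\}&\Fa_0&\mbox{any other line}&\RR^2\\ \hline
\mbox{rates}&t,\ 1&t,\ t^{-1}&1,\ t^{-2}&t^{-1},\ t^{-2}
\end{array}
$$
The single matrix $e^{tB}$ distinguishes none of these cases.

The second example shows that detectability cannot be dropped from Theorem~\ref{th-form}. Take $A=\diag(0,1)$, $R=0$, $S=\diag(1,0)$, and let all entries of $Q$ equal $1$. Then
\begin{equation}\label{counter}
E_t(Q)=\begin{pmatrix}(1+t)^{-1}&0\\-t\,e^t\,(1+t)^{-1}&e^t\end{pmatrix}.
\end{equation}
Every non-zero trajectory has exponent $1$, so (\ref{normal-form}) would force $D=I$. This contradicts $\det E_t(Q)=e^t/(1+t)$. The computations for both examples are in Appendix~\ref{app}.

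\section{Applications of the Normal Form: Sharp Contraction Estimates}\label{sec-appl}

\subsection{Some Existing Contraction Estimates}

Let $\mathrm{Lip}_q(\phi_t)$ be the best Lipschitz constant of $\phi_t$ on $\{0\leq Q\leq qI\}$, for $q>0$. By (\ref{polar}), the derivative of $\phi_t$ at $Q$ is $\Delta\mapsto E_t(Q)\Delta E_t(Q)'$. Its norm is $\Vert E_t(Q)\Vert^2$, and consequently
\begin{equation}\label{lip}
\mathrm{Lip}_q(\phi_t)=\max_{0\leq Q\leq qI}\Vert E_t(Q)\Vert^2 .
\end{equation}
For controllable and observable models, the estimates of \cite{BD17} carry a constant exponential in $q$. They were improved in \cite{BD} to
$$
\Vert E_{s,s+t}(Q)\Vert\leq c\,(1+\Vert Q\Vert)\,\Vert e^{tB}\Vert\qquad\mbox{and}\qquad\mathrm{Lip}_q(\phi_t)\leq c\,(1+q)^2\,\Vert e^{tB}\Vert^2 .
$$

\subsection{The Optimal Estimates}

\begin{cor}
Let the model be detectable and stabilisable, with $S\neq0$. With constants depending only on the model, we have for all $s,t\geq0$, $Q\in\Sa_r^0$ and $q>0$
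$$
\Vert E_{s,s+t}(Q)\Vert\leq c\,(1+\Vert Q\Vert)^\theta\,\Vert e^{tB}\Vert
\qquad\mbox{and}\qquad
\sup_{u\geq0}\frac{\mathrm{Lip}_q(\phi_u)}{\Vert e^{uB}\Vert^2}\asymp(1+q)^{2\theta}.
$$
\end{cor}
\begin{proof}
The upper bounds follow from (\ref{BDformula}), (\ref{two-sided}), (\ref{lip}) and the estimate $\Vert\phi_s(Q)\Vert\leq c(1+\Vert Q\Vert)$ of Lemma~\ref{lem-detect}. The first estimate in (\ref{two-sided}) reaches the order $(1+q)^\theta$ at some time $u\leq1$. On $[0,1]$ both $e^{uB}$ and its inverse are bounded, and the lower bound follows.
\end{proof}

For a random initial matrix, such as a sample covariance, $p$-th moments of the semigroup therefore require moments of $\Vert Q\Vert$ of order $p\theta\leq p/2$ only. Without stabilisability there are three regimes.

\begin{cor}
Let the model be detectable and let $Q\in\Sa_r^0$.
\begin{enumerate}
\item If $\ran Q+\Fa_{-1}\neq\RR^r$, then $\inf_{t\geq0}\Vert E_t(Q)\Vert>0$.
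\item If $\ran Q+\Fa_{-1}=\RR^r$ and $\overline A$ has an eigenvalue of zero real part, then $\Vert E_t(Q)\Vert\asymp1/t$.
\item If $\ran Q+\Fa_{-1}=\RR^r$ and $\overline A$ has no such eigenvalue, then $B$ is Hurwitz and $\Vert E_t(Q)\Vert\asymp\Vert e^{tB}\Vert$.
\end{enumerate}
\end{cor}
\begin{proof}
The first case follows from assertions 1 and 2 of Theorem~\ref{th-spectrum}. In the second case, assertion 3 gives the upper bound. Since $a_0=0$ and $a_0+b_0>0$, assertion 5 gives a trajectory of order $1/t$. In the third case, assertions 3 and 5 show that $B$ is Hurwitz and that all exponents are negative. Then $\bS_t$ and $G_t(Q)$ are bounded. Hence so are $\CC_t(Q)$ and, by (\ref{C-inverse}) below, its inverse.
\end{proof}

In the second regime the derivative of $\phi_t$ at $Q$ has norm of exact order $t^{-2}$, whatever the sizes of the Jordan blocks. The third regime is the setting of \cite{CWW94}.

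\section{Proofs of the Theorems}\label{sec-proofs}

\subsection{Gramian Identities and Estimates}

The first proposition is classical and needs no condition on the model.

\begin{prop}\label{prop-id}
For $Q_1,Q_2\in\Sa_r^0$, the matrix $C_t:=I+(Q_2-Q_1)G_t(Q_1)$ is invertible, and
\begin{equation}\label{change}
E_t(Q_2)=E_t(Q_1)\,C_t^{-1},\qquad G_t(Q_2)=G_t(Q_1)\,C_t^{-1}.
\end{equation}
In addition, for $x,y\in\RR^r$ and $Q\in\Sa_r^0$,
\begin{align}
y'G_ty&=\min_{u\in L^2}\left\{\int_0^t\left(|u_s|^2+z_s'Sz_s\right)ds~:~\partial_sz_s=Az_s+R^{1/2}u_s,\ z_0=y\right\},\label{LQ}\\
x'G_t(Q)x&=\min_{\xi\in\ran Q}\left\{|\xi|^2+(x+Q^{1/2}\xi)'\,G_t\,(x+Q^{1/2}\xi)\right\}.\label{LS}
\end{align}
\end{prop}
\begin{proof}
By (\ref{polar}),
$$
\partial_t\left[E_t(Q_2)^{-1}E_t(Q_1)\right]=E_t(Q_2)^{-1}\left(\phi_t(Q_2)-\phi_t(Q_1)\right)S\,E_t(Q_1)=(Q_2-Q_1)\,\partial_tG_t(Q_1).
$$
Thus $C_t=E_t(Q_2)^{-1}E_t(Q_1)$. The derivative of $G_t(Q_1)C_t^{-1}$ is $(C_t')^{-1}\,\partial_tG_t(Q_1)\,C_t^{-1}=\partial_tG_t(Q_2)$, which proves (\ref{change}). In particular $G_t(Q)=G_t(I+QG_t)^{-1}$, and (\ref{LS}) follows by completing the square.

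For (\ref{LQ}), set $p_s:=\int_s^tE_{s,\sigma}(0)'SE_\sigma(0)y\,d\sigma$, $z_s:=E_s(0)y-\phi_s(0)p_s$ and $u_s:=-R^{1/2}p_s$. Differentiating gives
$$
\partial_sp_s=-A'p_s-Sz_s,\qquad\partial_sz_s=Az_s+R^{1/2}u_s,\qquad p_t=0,\qquad z_0=y.
$$
For any solution $(\widetilde u,\widetilde z)$ of the control system, integrating $\partial_s(p_s'\widetilde z_s)$ yields $\int_0^t(u_s'\widetilde u_s+z_s'S\widetilde z_s)\,ds=p_0'\widetilde z_0$. The case $\widetilde z_0=0$ shows that $u$ is optimal. The case $(\widetilde u,\widetilde z)=(u,z)$ shows that its cost is $p_0'y=y'G_ty$.
\end{proof}

For a detectable model, (\ref{change}) with $Q_1=P_\infty$ is the formula (\ref{BDformula}). Computing $e^{-tB}E_t(Q)$ in two other ways gives
\begin{equation}\label{C-inverse}
\CC_t(Q)^{-1}=(I+P_\infty G_t)\,(I+QG_t)^{-1}=I+(P_\infty-Q)\,G_t(Q).
\end{equation}

\begin{lem}\label{lem-detect}
If the model is detectable, then $\sup_{t\geq 0}\Vert\phi_t(Q)\Vert\leq c(1+\Vert Q\Vert)$. For fixed $Q$, every trajectory $x_s:=E_s(Q)x$ satisfies, for $0\leq a\leq b\leq\infty$,
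\begin{equation}\label{output}
c^{-1}\int_a^bx_s'Sx_s\,ds\leq\int_a^b|x_s|^2ds\leq c\left(|x_a|^2+\int_a^bx_s'Sx_s\,ds\right).
\end{equation}
\end{lem}
\begin{proof}
Choose $F$ such that $A_F:=A-FS$ is Hurwitz. For symmetric $P$,
$$
\Lambda(P)=A_FP+PA_F'+R+FSF'-(P-F)S(P-F)'.
$$
Dropping the last term bounds $\phi_t(Q)$ by the solution of a stable Lyapunov equation. Next, $\partial_sx_s=A_Fx_s+(F-\phi_s(Q))Sx_s$, and Young's convolution inequality gives the upper bound in (\ref{output}). The lower bound is immediate.
\end{proof}

For $y\in\RR^r$, let $y_0$ and $y_+$ be the components of its class modulo $\Ra$ in $\Xa_0(\overline A)$ and $\Xa_{>0}(\overline A)$. Let $N$ be the nilpotent part of $\overline A$ on $\Xa_0(\overline A)$. Then
$$
\Fa_d=\{y:y_+=0,\ N^{d+1}y_0=0\}\qquad\mbox{and}\qquad\Fa_\infty=\{y:y_+=0\}.
$$
Define the norms
$$
|y|_t^2:=|y|^2+\sum_{j\geq0}t^{2j+1}|N^jy_0|^2+|e^{t\overline A}y_+|^2 .
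$$
On $\Fa_{-1}$ we have $|y|_t=|y|$. For $d\geq0$, the seminorms $|N^dy_0|+|y_+|$ and $\dist(y,\Fa_{d-1})$ have the same kernel, so they are equivalent. Hence, for $t\geq1$,
\begin{equation}\label{scales}
|y|_t^2\leq c\,t^{2d+1}|y|^2\quad(y\in\Fa_d)\qquad\mbox{and}\qquad|y|_t^2\geq c^{-1}\,t^{2d+1}\dist(y,\Fa_{d-1})^2\quad(y\in\RR^r).
\end{equation}

\begin{lem}\label{lem-energy}
If the model is detectable, then $|y|^2+y'G_ty\asymp|y|_t^2$, uniformly in $y\in\RR^r$ and $t\geq1$.
\end{lem}
\begin{proof}
Put $I_t(y):=\int_0^t\dist(e^{sA}y,\Ra)^2ds$. Any trajectory in (\ref{LQ}) satisfies $z_s-e^{sA}y\in\Ra$ and $\partial_sz_s=A_Fz_s+FSz_s+R^{1/2}u_s$. Young's inequality, applied to the optimal one, gives
$$
I_t(y)\leq\int_0^t|z_s|^2ds\leq c\,(|y|^2+y'G_ty).
$$
Conversely, use a feedback $u_s=F_1z_s$ such that $A+R^{1/2}F_1$ is Hurwitz on $\Ra$. The component of $z_s$ orthogonal to $\Ra$ has norm $\dist(e^{sA}y,\Ra)$. The component in $\Ra$ solves a stable linear equation driven by the orthogonal one. Thus $y'G_ty\leq c\,(|y|^2+I_t(y))$.

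It remains to split $I_t(y)$ along the spectral subspaces of $\overline A$. The stable part contributes at most $c|y|^2$. The unstable part is of order $|e^{t\overline A}y_+|^2$ for $t\geq1$. The central part is of order
$$
\int_0^t|e^{sN}y_0|^2ds=t\int_0^1\Big|\sum_j\frac{\sigma^j}{j!}\,t^jN^jy_0\Big|^2d\sigma\asymp\sum_jt^{2j+1}|N^jy_0|^2,
$$
because all norms on polynomials of bounded degree are equivalent.
\end{proof}

The next lemma records a standard property of the strong solution.

\begin{lem}\label{lem-critical}
If the model is detectable, then $\Xa_{<0}(B)$ is $A$-invariant and contains $\ran P_\infty$, $\Ra$ and every $\Xa_\lambda(A)$ with $\lambda\neq0$. The matrices $A$ and $B$ induce the same map on $\RR^r/\Xa_{<0}(B)$. In particular, $\dim\Xa_0(B)\leq\dim\Fa_\infty-\dim\Fa_{-1}$.
\end{lem}
\begin{proof}
Write $P=P_\infty$, so that $BP+PB'+R+PSP=0$. Let $y$ be a complex vector with $B'y=i\omega y+y_1$, where $\omega\in\RR$ and $Py_1=0$. Then $y^*(BP+PB')y=0$, so $Ry=0$ and $SPy=0$. Applying the equation to $y$ now gives $A(Py)=-i\omega\,Py$, and detectability forces $Py=0$. By induction along Jordan chains, $\Xa_0(B')\subset\ker R\cap\ker P$.

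Therefore $\Xa_{<0}(B)=\Xa_0(B')^\perp$ contains $\ran R$ and $\ran P$. Since $A=B+PS$, it is $A$-invariant, it contains $\Ra$, and the two induced maps agree. The induced map has purely imaginary spectrum, which gives the remaining inclusions. The codimension of $\Xa_{<0}(B)$ is then at most $\dim\Xa_0(\overline A)=\dim\Fa_\infty-\dim\Fa_{-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-form}}\label{sec-form}

Differentiation shows that
\begin{equation}\label{hamilton}
e^{tH}\iota=\begin{pmatrix}I\\\phi_t(Q)\end{pmatrix}\left(E_t(Q)'\right)^{-1}\qquad\mbox{with}\qquad H:=\begin{pmatrix}-A'&S\\R&A\end{pmatrix},\qquad\iota:=\begin{pmatrix}I\\Q\end{pmatrix}.
\end{equation}
Write $H=H_e+H_h+H_n$ as a sum of commuting real matrices. Here $H_n$ is nilpotent, $H_h$ equals $\mu I$ on $\Xa_\mu(H)$, and $H_e$ is semisimple with imaginary spectrum. The group $e^{tH_e}$ is bounded and quasi-periodic.

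\emph{The exponential factor.} Let $\Wa_\mu$ be the orthogonal complement of $\iota^{-1}\Xa_{<\mu}(H)$ in $\iota^{-1}\Xa_{\leq\mu}(H)$. Then $\RR^r$ is the orthogonal sum of the spaces $\Wa_\mu$. For $w\in\Wa_\mu$, set $Dw:=-\mu w$, and let $Kw$ be the component of $\iota w$ in $\Xa_\mu(H)$. The matrix $D$ is symmetric, the linear map $K:\RR^r\to\RR^{2r}$ is injective, and
\begin{equation}\label{K-limit}
e^{tH_h}\,\iota\,e^{tD}=K+O(e^{-\epsilon t}).
\end{equation}

\emph{The polynomial factor.} In an orthonormal basis of $\Wa_\mu\neq\{0\}$, the restriction $Z_\mu(t)$ of $e^{tH_n}K$ to $\Wa_\mu$ is a polynomial matrix of full column rank. Among its non-zero maximal minors choose one of largest degree, and let $T_\mu(t)$ be the corresponding square submatrix. By Cramer's rule, each entry of $Z_\mu(t)T_\mu(t)^{-1}$ is, up to sign, a maximal minor divided by $\det T_\mu(t)$. This matrix therefore converges at rate $O(1/t)$. It contains an identity block, so its limit is injective, with range in $\Xa_\mu(H)$.

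Choose $t_0$ larger than all real zeros of the polynomials $\det T_\mu$. Define $\Gamma_t$ blockwise by
$$
\Gamma_t':=T_\mu(t_0)^{-1}\,T_\mu(t_0+t)\qquad\mbox{on }\Wa_\mu .
$$
Then $\Gamma_0=I$, and $\Gamma_t$ is invertible for $t\geq0$ and commutes with $D$. Since $Z_\mu(t)=e^{-t_0H_n}Z_\mu(t_0+t)$ and the spaces $\Xa_\mu(H)$ are independent, there is an injective matrix $U$ with
$$
e^{tH_n}K\,(\Gamma_t')^{-1}=U+O(1/t).
$$

\emph{The bounded factor.} Set $\LL_t:=E_t(Q)\,e^{-tD}\,\Gamma_t$. The error in (\ref{K-limit}) remains exponentially small after multiplication by $e^{tH_n}$ and $(\Gamma_t')^{-1}$. Hence (\ref{hamilton}) gives
$$
\begin{pmatrix}I\\\phi_t(Q)\end{pmatrix}(\LL_t')^{-1}=e^{tH}\iota\,e^{tD}\,(\Gamma_t')^{-1}=e^{tH_e}\,U+O(1/t).
$$
The upper block shows that $\LL_t^{-1}$ is bounded, and quasi-periodic up to $O(1/t)$. For large $t$ the smallest singular value of the right-hand side is bounded below. As $\phi_t(Q)$ is bounded by Lemma~\ref{lem-detect}, the same is true of $(\LL_t')^{-1}$. Thus $\LL_t$ is bounded for large $t$, and by continuity for all $t\geq 0$.\qed

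\subsection{Proof of Theorem~\ref{th-spectrum}}

\emph{Step 1: reduction to a least-squares problem.} The map $Q^{1/2}$ is an isomorphism of $\Va$. Combining (\ref{output}), (\ref{LS}) and Lemma~\ref{lem-energy} gives
\begin{equation}\label{tauber}
1+\int_0^t|E_s(Q)x|^2ds\asymp1+m_t\qquad\mbox{with}\qquad m_t:=\min_{v\in\Va}|x+v|_t^2 .
\end{equation}
Let $(\lambda,k)$ be the type of $x$. The left-hand side has order $t^{2k}e^{2\lambda t}$ if $\lambda>0$, and order $t^{2k+1}$ if $\lambda=0$ and $k\geq0$. It is bounded in all other cases. So $m_t$ determines the type whenever it is unbounded.

\emph{Step 2: assertions 1 to 3.} If $x\in\Va+\Fa_{-1}$, then $m_t$ is bounded. Hence either $\lambda<0$, or $\lambda=0$ and the integer $k$ is negative. This is assertion 3. In the situation of assertion 2, (\ref{scales}) gives $m_t\asymp t^{2d+1}$, so the type is $(0,d)$.

Now let $x\notin\Va+\Fa_\infty$, so that $|(x+v)_+|$ is bounded below for $v\in\Va$. Put
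$$
\rho_t:=\min_{v\in\Va}|e^{t\overline A}(x+v)_+|\asymp\dist\left(e^{tA}x,e^{tA}(\Va+\Fa_\infty)\right).
$$
Then $m_t\geq\rho_t^2\geq c^{-1}e^{2\epsilon t}$. A minimiser $v$ for $\rho_t$ can be chosen orthogonal to $\Va\cap\Fa_\infty$. For this choice $|v|\leq c|v_+|$, and therefore
$$
|x+v|\leq c\,|(x+v)_+|\leq c\,e^{-\epsilon t}\rho_t .
$$
It follows that $m_t\leq\rho_t^2\,(1+c\,t^{2r}e^{-2\epsilon t})$. Thus $m_t\asymp\rho_t^2$ grows exponentially, and Step 1 gives $|E_t(Q)x|\asymp\rho_t$.

Let $\lambda_*$ be the least number with $x\in\Va+\Ra+\Xa_{\leq\lambda_*}(A)$. A fixed choice of $v$ gives $\rho_t\leq c\,t^re^{\lambda_*t}$. On the other hand, the component of the class of $x+v$ in $\Xa_{\geq\lambda_*}(\overline A)$ is bounded away from zero for $v\in\Va$. This gives $\rho_t\geq c^{-1}t^{-r}e^{\lambda_*t}$, and assertion 1 is proved.

\emph{Step 3: the spectrum of $D$.} By Step 2, for $\lambda\geq0$ the vectors of exponent at most $\lambda$ form the space $\Va+\Ra+\Xa_{\leq\lambda}(A)$. So $\lambda>0$ has multiplicity $n_\lambda$. Next,
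$$
\begin{pmatrix}I&0\\-P_\infty&I\end{pmatrix}H\begin{pmatrix}I&0\\P_\infty&I\end{pmatrix}=\begin{pmatrix}-B'&S\\0&B\end{pmatrix}.
$$
For $\mu\geq0$ the space $\mathcal Y_\mu:=\Xa_\mu(H)+\Xa_{-\mu}(H)$ therefore has dimension $2\dim\Xa_{-\mu}(B)$.

The group $e^{tH}$ preserves the standard symplectic form of $\RR^{2r}$, so $\Xa_\mu(H)$ and $\Xa_{\mu'}(H)$ are orthogonal for this form unless $\mu+\mu'=0$. Consequently the form is non-degenerate on each $\mathcal Y_\mu$ and is preserved by $e^{tH_h}$. The range of $\iota$ is isotropic because $Q$ is symmetric. By (\ref{K-limit}), the range of $K$ is isotropic too. Since $K$ maps $\Wa_\mu+\Wa_{-\mu}$ injectively into $\mathcal Y_\mu$, we get
$$
\dim(\Wa_\mu+\Wa_{-\mu})\leq\dim\Xa_{-\mu}(B)\qquad(\mu\geq0).
$$
Both sides add up to $r$, so equality holds for every $\mu$. This proves assertion 4, and also $\dim\ker D=\dim\Xa_0(B)$.

\emph{Step 4: the polynomially decaying trajectories.} Set
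\begin{equation}\label{Xi}
M_t:=Q^{1/2}G_tQ^{1/2}\qquad\mbox{and}\qquad\Xi_d:=\{\xi\in\Va:Q^{1/2}\xi\in\Fa_d\}.
\end{equation}
The matrix $I+M_t$ preserves $\Va$. By Lemma~\ref{lem-energy}, $\xi'(I+M_t)\xi\asymp|Q^{1/2}\xi|_t^2$ uniformly in $\xi\in\Va$. For $d\geq0$, the orthogonal complement of $\Xi_{d-1}$ in $\Xi_d$ has dimension $b_d$. Let $\eta\neq0$ belong to it. We claim that
\begin{equation}\label{tail}
\eta'(I+M_t)^{-1}\eta=\max_{\xi\in\Va\setminus\{0\}}\frac{(\eta'\xi)^2}{\xi'(I+M_t)\xi}\asymp t^{-2d-1}.
\end{equation}
For the lower bound, take $\xi=\eta$ and use the first estimate in (\ref{scales}). For the upper bound, the linear form $\xi\mapsto\eta'\xi$ vanishes on $\Xi_{d-1}$. Hence $|\eta'\xi|\leq c\,\dist(Q^{1/2}\xi,\Fa_{d-1})$ on $\Va$, and the second estimate in (\ref{scales}) applies.

Take $x:=Q^{1/2}\eta$ and $x_s:=E_s(Q)x$. By (\ref{change}), $x'G_t(Q)x=|\eta|^2-\eta'(I+M_t)^{-1}\eta$. With (\ref{tail}) this gives
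$$
\int_t^\infty x_s'Sx_s\,ds\asymp t^{-2d-1}.
$$
So $x_s$ does not decay exponentially. By assertion 3, the type of $x$ is $(0,k)$ for some $k\leq-1$. Now (\ref{output}) on $[t,\infty)$ reads
$$
c^{-1}t^{-2d-1}\leq t^{2k+1}\leq c\left(t^{2k}+t^{-2d-1}\right),
$$
which forces $k=-d-1$. We have found a subspace of dimension $b_d$ whose non-zero vectors all have type $(0,-d-1)$. This type thus has multiplicity at least $b_d$.

\emph{Step 5: counting.} By Step 2, the type $(0,d)$ has multiplicity $a_d$. Steps 3 and 4 and Lemma~\ref{lem-critical} give
$$
\sum_{d\geq0}(a_d+b_d)\leq\dim\ker D=\dim\Xa_0(B)\leq\dim\Fa_\infty-\dim\Fa_{-1}=\sum_{d\geq0}(a_d+b_d).
$$
All these inequalities are equalities, and assertion 5 follows.\qed

\subsection{Proof of Theorem~\ref{th-criterion}}

The invertibility and the formula were obtained in Proposition~\ref{prop-id}. We begin with a remark on the case $\Fa_\infty=\RR^r$. Lemma~\ref{lem-critical} and the dimension count in Theorem~\ref{th-spectrum} then give
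\begin{equation}\label{stableB}
\ran P_\infty\subset\Xa_{<0}(B)=\Fa_{-1},
\end{equation}
and $B$ on $\Xa_0(B)$ is similar to $\overline A$ on $\Xa_0(\overline A)$.

\emph{Necessity.} If $\CC_t(0)^{-1}$ is bounded, then $E_t(0)$ grows at most polynomially. By assertion 1 of Theorem~\ref{th-spectrum}, $\Fa_\infty=\RR^r$. Suppose that $\Fa_0\neq\RR^r$. By the remark, the nilpotent part $N_B$ of $B$ on $\Xa_0(B)$ is not zero. Choose $x\in\Xa_0(B)$ with $v:=N_Bx\neq0$ and $N_Bv=0$. Then $e^{sB}v$ is quasi-periodic, and $e^{sB}x=s\,e^{sB}v+O(1)$.

The trigonometric polynomial $|S^{1/2}e^{sB}v|^2$ is not identically zero. Otherwise $e^{sB}v=e^{sA}v$ would be an unobserved trajectory that does not decay, contradicting detectability. Its mean value $\gamma$ is therefore positive, and
$$
v'\bS_tv\sim\gamma\,t,\qquad v'\bS_tx\sim\gamma\,t^2/2 .
$$
For $Q:=P_\infty+vv'$, the vector
$$
\CC_t(Q)^{-1}x=x-\frac{v'\bS_tx}{1+v'\bS_tv}\;v
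$$
is then unbounded, a contradiction.

\emph{Sufficiency.} Let $\Fa_0=\RR^r$. It is enough to consider $t\geq1$. By the remark, $e^{tB}$ is bounded and decays exponentially on $\Fa_{-1}$. Hence
\begin{equation}\label{S-bounds}
\Vert\bS_t\Vert\leq c\,t\qquad\mbox{and}\qquad|\bS_ty|\leq c\,|y|\quad(y\in\Fa_{-1}).
\end{equation}
By (\ref{stableB}), $\CC_t(0)=I-P_\infty\bS_t$ is bounded. Its inverse $I+P_\infty G_t$ has determinant $\det(I+P_\infty^{1/2}G_tP_\infty^{1/2})$, which is bounded by (\ref{stableB}) and Lemma~\ref{lem-energy}. Cramer's rule shows that $I+P_\infty G_t$ is bounded. By (\ref{change}) and symmetry, $G_t=(I+P_\infty G_t)'\,\bS_t$. So (\ref{S-bounds}) also holds with $G_t$ in place of $\bS_t$.

In view of (\ref{C-inverse}), it remains to bound $(I+QG_t)^{-1}$. In the notation (\ref{Xi}), its transpose is
$$
I-G_tQ^{1/2}(I+M_t)^{-1}Q^{1/2}.
$$
Let $\eta\in\Va$ and $\xi:=(I+M_t)^{-1}\eta\in\Va$, so that $|\xi|\leq|\eta|$. Write $\xi=\xi_0+\xi_1$ with $\xi_0\in\Xi_{-1}$ and $\xi_1\perp\Xi_{-1}$. Since $|G_tQ^{1/2}\xi_0|\leq c|\eta|$, the vector $(I+M_t)\xi_1=\eta-(I+M_t)\xi_0$ has norm at most $c|\eta|$. Lemma~\ref{lem-energy} and (\ref{scales}) with $d=0$ then give
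$$
c^{-1}\,t\,|\xi_1|^2\leq\xi_1'(I+M_t)\xi_1\leq c\,|\eta|\,|\xi_1| .
$$
Thus $t|\xi_1|\leq c|\eta|$, and $|G_tQ^{1/2}\xi|\leq c\,(|\xi_0|+t|\xi_1|)\leq c\,|\eta|$. This is the required bound.\qed

\subsection{Proof of Theorem~\ref{th-sharp}}

The identity in the first assertion is (\ref{change}) with $Q_1=0$. Formula (\ref{exact}) is the next lemma, whose proof borrows the two-eigenvalue reduction used for the Kantorovich inequality.

\begin{lem}\label{lem-exact}
Let $G\in\Sa_r^0\setminus\{0\}$ have extreme eigenvalues $g_-\leq g_+$, and let $q>0$. Then
$$
\kappa:=\max_{0\leq Q\leq qI}\Vert(I+QG)^{-1}\Vert^2=1+\frac{q\,(g_+-g_-)^2}{4\,(g_++g_-+q\,g_+g_-)} .
$$
In particular $\kappa\leq1+qg_+/4$, and $\kappa\asymp(1+qg_+)/(1+qg_-)$ with absolute constants.
\end{lem}
\begin{proof}
The case $g_-=g_+$ is immediate, so assume $g_-<g_+$. Set $M:=qG/2$, with extreme eigenvalues $\alpha<\beta$. The matrices $0\leq Q\leq qI$ are those of the form $q(I+T)/2$ with $T=T'$ and $\Vert T\Vert\leq1$. For these, $(I+QG)y=y+My+TMy$. As $T$ varies, $TMy$ fills the ball of radius $|My|$, as one sees by using multiples of reflections. Since $|y+My|\geq|My|$, we obtain
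$$
\kappa^{-1/2}=\min_{|y|=1}\left(|y+My|-|My|\right).
$$
For a unit vector $y$, put $z:=|My|\in[\alpha,\beta]$. The inequality $(M-\alpha I)(\beta I-M)\geq0$ gives $y'My\geq(z^2+\alpha\beta)/(\alpha+\beta)$. Equality holds for combinations of two extreme eigenvectors, and these realise every $z\in[\alpha,\beta]$. Therefore $\kappa^{-1/2}$ is the minimum over $[\alpha,\beta]$ of
$$
f(z):=\sqrt{a+(1+b)z^2}-z\qquad\mbox{with}\qquad a:=1+\frac{2\alpha\beta}{\alpha+\beta},\quad b:=\frac{2}{\alpha+\beta}.
$$
The function $f$ is convex and $f(\alpha)=f(\beta)=1$. Its minimum over $[\alpha,\beta]$ is thus its minimum over $\RR$, namely $\sqrt{ab/(1+b)}$. Hence
$$
\kappa=\frac{1+b}{ab}=1+\frac{(\beta-\alpha)^2}{2\,(\alpha+\beta+2\alpha\beta)},
$$
which is the stated formula. The bound $\kappa\leq1+qg_+/4$ is read from it. The last claim follows by rewriting it as
$$
\kappa=\frac{1+q(g_++g_-)/4}{1+q\,g_+g_-/(g_++g_-)} .\qedhere
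$$
\end{proof}

\begin{lem}\label{lem-short}
If $S\neq0$, then $g_+(t)\asymp t$ and $g_-(t)\asymp t^{2\nu-1}$ for $0<t\leq1$. If $\nu=\infty$, then $g_-(t)=0$ for all $t$.
\end{lem}
\begin{proof}
Let $O_t:=\int_0^te^{sA'}Se^{sA}ds$. Taking $u=0$ in (\ref{LQ}) gives $G_t\leq O_t$, which proves the last claim. For $s\leq t\leq1$, any trajectory in (\ref{LQ}) satisfies $|z_s-e^{sA}y|\leq c\Vert u\Vert_{L^2}$, and this gives $O_t\leq c\,G_t$. We may therefore work with $O_t$. By continuity and positivity it suffices to consider small $t$.

Since $O_t/t\to S$, we have $\Vert O_t\Vert\asymp t$. Let $\nu<\infty$ and $|y|=1$. The Taylor polynomial of degree $\nu-1$ of $s\mapsto S^{1/2}e^{sA}y$ has squared $L^2(0,t)$-norm of order
$$
\sum_{0\leq j<\nu}t^{2j+1}\,|S^{1/2}A^jy|^2 ,
$$
uniformly in $y$. By the definition of $\nu$, the minimum of this sum over $y$ has order $t^{2\nu-1}$. The remainder has squared norm $O(t^{2\nu+1})$ and is negligible.
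\end{proof}

We now prove the second assertion of the theorem. Stabilisability means $\Fa_{-1}=\RR^r$, so Lemma~\ref{lem-energy} shows that the increasing family $G_t$ is bounded. The estimate (\ref{explicit}) follows from (\ref{C-inverse}) and Lemma~\ref{lem-exact}. The matrix $I+P_\infty G_t$ is bounded, and so is its inverse by Lemma~\ref{lem-exact}. Hence
$$
\max_{0\leq Q\leq qI}\Vert\CC_t(Q)^{-1}\Vert^2\asymp\frac{1+q\,g_+(t)}{1+q\,g_-(t)}\qquad(t,q>0).
$$
By Lemma~\ref{lem-short} and the monotonicity and boundedness of $G_t$, we have $g_+(t)\asymp\tau$ and $g_-(t)\asymp\tau^{2\nu-1}$ for all $t>0$. This proves the first estimate in (\ref{two-sided}).

If $\nu=\infty$, the second estimate follows by taking $\tau=1$. Otherwise put $m:=2\nu-1$, so that $2\theta=1-1/m$. From $1+q\tau^m\geq q^{1/m}\tau$ we get
$$
\frac{1+q\tau}{1+q\tau^m}\leq1+q^{2\theta}.
$$
At $\tau=(1+q)^{-1/m}$ the same ratio is at least $(1+q)\tau/2=(1+q)^{2\theta}/2$. The theorem is proved.\qed

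\appendix
\section{Appendix: Derivation of the Examples}\label{app}

When $R=0$ we have $\phi_t(0)=0$. Then (\ref{change}) gives $E_t(Q)=e^{tA}(I+QG_t)^{-1}$ with $G_t=\int_0^te^{sA'}Se^{sA}ds$. In the first example,
$$
G_t=\begin{pmatrix}t&t^2/2\\t^2/2&t^3/3\end{pmatrix},\qquad E_t(0)=\begin{pmatrix}1&t\\0&1\end{pmatrix},\qquad E_t(\diag(1,0))=\frac1{1+t}\begin{pmatrix}1&t+t^2/2\\0&1+t\end{pmatrix},
$$
$$
E_t(\diag(0,1))=\frac{1}{1+t^3/3}\begin{pmatrix}1-t^3/6&t\\-t^2/2&1\end{pmatrix},\qquad
E_t(I)=\frac{1}{1+t+t^3/3+t^4/12}\begin{pmatrix}1-t^3/6&t+t^2/2\\-t^2/2&1+t\end{pmatrix}.
$$
The columns of these four matrices have the orders listed in the table. In the second example $G_t=\diag(t,0)$, so
$$
I+QG_t=\begin{pmatrix}1+t&0\\t&1\end{pmatrix},
$$
which gives (\ref{counter}). The second coordinate of $E_t(Q)x$ is $e^t\left(x_2-x_1+x_1/(1+t)\right)$, and it has exponent $1$ for every $x\neq0$.

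\end{document}
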